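# Cascaded Clipping Makes Robust Learning Tuning-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn at the optimal rate from heavy-tailed or corrupted data must be told either the scale of the data, or the failure probability $\delta$ and the corruption fraction $\epsilon$. For mean estimation this is unavoidable. We show that it can be avoided in learning with a Lipschitz loss. For an arbitrary model class, we give a learner with no tuning parameters whose excess risk is $O(\mathfrak R_N+\sigma\sqrt{\epsilon+\ln(1/\delta)/N})$ for all $\delta$, $\epsilon$ and $\sigma$ at once. Here $\mathfrak R_N$ is a Rademacher complexity and $\sigma^2$ bounds the second moments of the model outputs. The learner predicts with a cascade of at most $\log_2N$ clipped models.

The number of models determines the price of adaptivity. With any fixed number $M$ of models, the optimal price is of order $N^{1/(2M+2)}$. Thus every proper learner, and every learner that clips a single model, pays a factor of order at least $N^{1/4}$. A constant price requires $\Omega(\log N)$ models, even on uncorrupted data. For convex objectives we give a cascade that uses $O(N\log N)$ gradient and model evaluations.

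## 1 Introduction

Consider fitting a model $m$ under a 1-Lipschitz loss $h$:
$$
\operatorname*{minimize}_{x\in\mathcal X}\ \ \mathbb E_{s\sim P}\,h(m(x;s);s).
$$
For black-box stochastic convex optimization, Carmon and Hinder [4] proved that not knowing both the Lipschitz constant and the distance to the optimum has a polynomial price. Kreisler, Carmon and Hinder [8] showed that the model–loss structure removes this price. Their methods clip the learned model's output around that of a reference model at inference time.

These methods still take the failure probability $\delta$ as an input. With heavy tails this is a real hyperparameter, because it sets how many extreme samples the method distrusts. It plays the same role in median-of-means, trimmed means and clipped SGD. If a fraction $\epsilon$ of the data is corrupted, the right number to distrust is about
$$
\kappa=\epsilon N+\ln(1/\delta),
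$$
and $\epsilon$ is rarely known. In mean estimation one can dispense with $\delta$ if the variance is known, but Devroye, Lerasle, Lugosi and Oliveira [6] proved that one cannot dispense with both. We ask whether this barrier also applies to learning.

### Our contributions

We show that the barrier applies to every predictor built from boundedly many models, and disappears with logarithmically many.

A learner cannot tell whether a few very large samples are representative or spurious. A single weight vector must commit to one answer. A predictor can instead follow a trusting model when its output is large, and a cautious model otherwise. If the large samples were spurious, such outputs are rare at test time and errors on them are cheap. Since $\kappa$ is unknown, this must be done at every scale, without accumulating error across scales.

**Arbitrary model classes (Theorem 2).** Our main result is a learner that receives only the data, the model and the loss. For every $P$, $\epsilon$, $\delta$ and $p\in(1,2]$, with probability at least $1-\delta$ its excess risk is
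$$
O\!\left(\mathfrak R_N+\frac{\sigma_p}{p-1}\Big(\epsilon+\frac{\ln(1/\delta)}N\Big)^{1-1/p}\right).\tag{1}
$$
Here $\sigma_p$ is the largest $L_p(P)$ distance between a model and the reference model. The corruption may be adversarial, and no convexity is needed. This is the rate that tuned methods [5, 12, 15] attain when given $\delta$ and $\epsilon$.

**The price of using fewer models (Theorems 2 and 3).** With a fixed number $M$ of models, the best possible ratio to (1) at $p=2$ is of order $N^{1/(2M+2)}$. The lower bound allows any rule for combining the outputs. It holds for linear regression with the absolute loss, and it persists on clean data up to a factor $\sqrt{\log N}$.

**An efficient method (Theorem 1).** A black-box cascade turns a family of tuned learners into one learner that works at every confidence level. For convex objectives with a known radius, it attains the optimal rate for all Lipschitz constants, confidence levels and oblivious contamination levels, using $O(N\log N)$ evaluations. For an unknown radius, it attains the optimal *expected* gap under heavy tails with no information on the Lipschitz constant.

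### Paper outline

Sections 2 and 3 cover related work and notation. Section 4 gives the efficient method, Section 5 the learner for arbitrary classes, and Section 6 the lower bounds. Appendix A states the standard facts (F1)–(F7) that we use, and Appendix B proves two auxiliary lemmas.

## 2 Related Work

**Parameter-free methods.** The price of adaptivity was introduced in [4]. Lawrence et al. [9] developed model selection by upper confidence bounds relative to a reference model. The closest work to ours is [8], which combines that method with output clipping. Its guarantees are for one prescribed $\delta$ and clean data. On a domain of known diameter, AdaGrad needs no tuning to be optimal in expectation under heavy tails [11]. Theorem 3 shows that no proper method can have this property at all quantiles.

**Robust estimation.** Bounds of the form (1) for tuned estimators are due to Lugosi and Mendelson [12], Depersin and Lecué [5], and Oliveira and Resende [15]. They are stated with central moments of the loss, which are at most $2\sigma_p$. The bound in [15] also improves the dependence on $\epsilon$ when moments of order above two exist. We do not obtain that improvement.

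**Adaptation to confidence and contamination.** Lepski's method [10] removes $\delta$ [6] or $\epsilon$ [7] by intersecting confidence sets, which requires a known scale. Empirical quantiles remove the scale and the moment order, but require $\delta$ [15, 17]. To our knowledge, no earlier learner attains (1) with neither kind of information under moment assumptions alone.

**Improper learning.** Truncated predictors are used for distribution-free regression in [14]. Decision lists that patch a predictor on subpopulations appear in multi-group learning [18], where the loss is bounded and the groups are given. Our lower bound concerns the class of multi-model predictors defined in [8].

## 3 Notation

The weights form a set $\mathcal X$ with a reference point $x_0$. The model takes values in a convex subset $\mathcal Y$ of a separable normed space, and each $h(\cdot;s)$ is 1-Lipschitz on $\mathcal Y$. Write
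$$
m_x=m(x;\cdot),\qquad W_x=\|m_x-m_{x_0}\|,\qquad \sigma_p(x)=(\mathbb E_PW_x^p)^{1/p}.
$$
An *$M$-model predictor* is a function $q(s)=U(m_{x_0}(s),m_{x_1}(s),\dots,m_{x_M}(s))$, where the learner chooses the weights and the measurable map $U$. It sees a test sample only through model outputs. Define
$$
\ell_q(s)=h(q(s);s)-h(m_{x_0}(s);s),\qquad F(q)=\mathbb E_P\ell_q .
$$
We write $\ell_x$ and $F(x)$ when $q=m_x$, so $|\ell_x|\le W_x$. The excess risk is $\operatorname{gap}(q)=F(q)-\inf_xF(x)$.

Clipping $z$ around $y$ at level $c\ge0$ gives
$$
\mathrm{Clip}_c(z;y)=y+\min\{1,c/\|z-y\|\}\,(z-y),
$$
with value $y$ if $z=y$. This point is at distance $\min\{c,\|z-y\|\}$ from $y$ and $(\|z-y\|-c)_+$ from $z$. For real $t$, let $\mathsf T_c(t)$ be its truncation to $[-c,c]$.

We use two contamination models, with $\epsilon\in[0,1]$.

- **Oblivious:** the samples are i.i.d. from some $Q$ with $\mathrm{TV}(P,Q)\le\epsilon$.
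- **Adversarial:** an adversary inspects $N$ i.i.d. samples from $P$ and replaces at most $\epsilon N$ of them.

By a maximal coupling and (F2), with probability at least $1-\delta$ an oblivious sample coincides with an adversarial one at level $3\max\{\epsilon,\ln(1/\delta)/N\}$. So (1) for the second model implies (1) for the first.

Throughout, $N\ge4$, $\delta\in(0,1/2]$, $p\in(1,2]$, and $O(\cdot)$, $\Omega(\cdot)$ hide universal constants. A *level* is a number $\kappa\ge1$, and we write $\eta=\kappa/N$ with matching subscripts. Splitting the integral at $v=\sigma\eta^{-1/p}$ shows that for $A\ge0$,
$$
\int_0^\infty\min\{A\eta,(\sigma/v)^p\}\,dv\le\frac{A+1}{p-1}\,\sigma\eta^{1-1/p}.\tag{2}
$$

## 4 A computationally efficient method for all confidence levels

Contamination in this section is oblivious.

### 4.1 The prior work that we build on

The selection method of [8] clips each candidate around the reference at an empirical quantile. Following [9], it then minimizes an empirical Bernstein upper bound [13] on the loss. At its own confidence level, this step does no worse than its reference.

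We repeat such a step at increasing levels, using each output as the next reference. The difficulty is that stages below the correct level can make arbitrary decisions, and the later stages pay for the distance to the reference that results. The following lemma controls this distance with no dependence on the number of stages.

**Lemma 1.** Let $c_1,\dots,c_n\ge0$ be constants, and let $z_1,\dots,z_n$ be arbitrarily dependent random vectors. Put $y_0=0$, $y_i=\mathrm{Clip}_{c_i}(z_i;y_{i-1})$ and $G(v)=\max_i\Pr(\|z_i\|>v)$. Then for every $b\ge0$,
$$
\mathbb E(\|y_n\|-3b)_+\le15\int_b^\infty G(v)\,dv .
$$

*Proof.* Let $t_i=c_1+\dots+c_i$ and $T=t_n$. For $t\in(t_{i-1},t_i]$, set $z(t)=z_i$ and $y(t)=\mathrm{Clip}_{t-t_{i-1}}(z_i;y_{i-1})$. The path $y$ starts at $0$ and moves toward $z(t)$ at unit speed unless it is already there. Define
$$
B(t)=3b+(T-t)/4,\qquad e(t)=(\|y(t)\|-B(t))_+ .
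$$
The function $e$ is $\frac54$-Lipschitz and $e(0)=0$.

Consider a time $t\notin\{t_0,\dots,t_n\}$ at which $e$ is differentiable. If $e(t)=0$, then $e'(t)=0$. If $e(t)>0$ and $\|z(t)\|\le B(t)/3$, then $\|z(t)\|<\|y(t)\|/3$. For small $\Delta>0$, convexity of the norm gives
$$
\|y(t+\Delta)\|\le\|y(t)\|-\Delta\,\frac{\|y(t)\|-\|z(t)\|}{\|y(t)-z(t)\|}\le\|y(t)\|-\frac\Delta2 ,
$$
so $e'(t)\le-\frac12+\frac14<0$. Therefore
$$
(\|y_n\|-3b)_+=e(T)\le\frac54\int_0^T\mathbf 1\Big\{\|z(t)\|>b+\frac{T-t}{12}\Big\}\,dt .
$$
Take expectations and change variables. ∎

### 4.2 Our model selection algorithm

**Algorithm 1 (clipping cascade).** The inputs are levels $\kappa_1\le\dots\le\kappa_J$, finite nonempty candidate sets $\mathcal G_1,\dots,\mathcal G_J\subseteq\mathcal X$, $N$ calibration samples and $N$ validation samples.

Let $b_j(x)$ be the $\lceil6\kappa_j\rceil$-th largest value of $W_x$ on the calibration samples, or $0$ if $\lceil6\kappa_j\rceil>N$. Let $\widehat{\mathbb E}$ denote the validation average. Start with $q_0=m_{x_0}$ and $\mathcal A=\emptyset$. For $j=1,\dots,J$:

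1. For each $x\in\mathcal G_j$, set $c=4\max_{x'\in\mathcal A\cup\{x\}}b_j(x')$ and form the proposal $q_{j,x}=\mathrm{Clip}_c(m_x;q_{j-1})$.
2. Give the proposal the score $\widehat{\mathbb E}\phi+\tau$, where
$$\phi=\ell_{q_{j,x}}-\ell_{q_{j-1}},\qquad \tau=4\sqrt{\eta_j\widehat{\mathbb E}\phi^2}+11\eta_jc .$$
3. If the smallest score is negative, let $q_j$ be a proposal attaining it and add its $x$ to $\mathcal A$. Otherwise set $q_j=q_{j-1}$.

Return the $J$-model predictor $q_J$.

**Proposition 1.** Suppose that the candidates are fixed before the samples are drawn, and that
$$
\prod_{l\le i}(1+|\mathcal G_l|)\le e^{\kappa_i}\quad\text{for all }i\le J.\tag{3}
$$
Fix $j$ with $\kappa_j\ge\epsilon N$, and fix $x\in\mathcal G_j$. Let $\sigma>0$ bound $\sigma_p(\cdot)$ on $\mathcal K=\{x\}\cup\mathcal G_1\cup\dots\cup\mathcal G_{j-1}$. With probability at least $1-6e^{-\kappa_j}$,
$$
F(q_J)\le F(x)+\frac{1080}{p-1}\,\sigma\,\eta_j^{1-1/p}.
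$$

### 4.3 Proof of Proposition 1

Write $\kappa=\kappa_j$, $\eta=\eta_j$, $u=\sigma\eta^{-1/p}$ and $\Lambda=18\eta u/(p-1)$.

**Step 1: scores are valid from stage $j$ onward.** Condition on the calibration samples. A proposal at stage $i$ is determined by its candidate and the earlier decisions. By (3), there are at most $e^{\kappa_i}$ possibilities.

Fix one of them with $i\ge j$, and note that $|\phi|\le c$. Apply (F1) to $\phi$ and to $\phi^2$. With probability at least $1-4e^{-3\kappa_i}$,
$$
|\widehat{\mathbb E}\phi-\mathbb E_Q\phi|\le\sqrt{6\eta_i\mathbb E_Q\phi^2}+2\eta_ic,\qquad
|\widehat{\mathbb E}\phi^2-\mathbb E_Q\phi^2|\le\tfrac12\mathbb E_Q\phi^2+4\eta_ic^2 .
$$
Since $\epsilon\le\eta_i$, we also have $|\mathbb E_P\phi-\mathbb E_Q\phi|\le2\eta_ic$ and $\mathbb E_Q\phi^2\le\mathbb E_P\phi^2+\eta_ic^2$. Together these give
$$
|\widehat{\mathbb E}\phi-\mathbb E_P\phi|\le\tau\le5\sqrt{\eta_i\mathbb E_P\phi^2}+21\eta_ic.\tag{4}
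$$
By (3), $e^{-\kappa_i}\le2^{-i}$. So (4) holds for all proposals at all stages $i\ge j$, except with probability $\sum_{i\ge j}4e^{-2\kappa_i}\le4e^{-\kappa}$.

On this event each score lies between $\mathbb E_P\phi$ and $\mathbb E_P\phi+2\tau$. Hence, with $\tau$ the penalty of $q_{j,x}$,
$$
F(q_J)\le F(q_j)\le F(q_{j,x})+2\tau.\tag{5}
$$

**Step 2: calibration.** Fix $x'\in\mathcal K$. Markov's inequality gives $Q(W_{x'}>u)\le2\eta$. By (F2), $b_j(x')\le u$ except with probability $e^{-2\kappa}$.

Let $v_0\ge0$ be the least number with $Q(W_{x'}>v_0)\le16\eta$. If $v_0>0$, then $Q(W_{x'}\ge v_0)\ge16\eta$. Since $\lceil6\kappa\rceil\le8\kappa$, (F2) gives $b_j(x')\ge v_0$ except with probability $e^{-2\kappa}$. If $v_0=0$, this inequality is trivial.

We have $|\mathcal K|\le e^\kappa$, and $b_i\ge b_j$ for $i\le j$. So, except with probability $2e^{-\kappa}$, every $x'\in\mathcal K$ satisfies $b_j(x')\le u$ and
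$$
P(W_{x'}>v)\le\min\{17\eta,(\sigma/v)^p\}\quad\text{whenever }i\le j\text{ and }v\ge b_i(x').\tag{6}
$$
By (2), the right side has integral at most $\Lambda$. From now on, fix data for which the events of Steps 1 and 2 hold.

**Step 3: proposals up to stage $j$ stay close to their candidates.** Take $i\le j$ and $x'\in\mathcal G_i\cap\mathcal K$, and let $4b$ be the clipping level of $q_{i,x'}$. Then
$$
\|q_{i,x'}-m_{x'}\|=(\|m_{x'}-q_{i-1}\|-4b)_+\le(W_{x'}-b)_++(\|q_{i-1}-m_{x_0}\|-3b)_+ .
$$
For $v\ge b$, (6) applies to $x'$ and to all candidates accepted before stage $i$. Applying Lemma 1 over a fresh sample $s\sim P$ gives
$$
\mathbb E_P\|q_{i,x'}-m_{x'}\|\le16\Lambda.\tag{7}
$$
This holds whatever the earlier decisions were.

**Step 4: the penalty at stage $j$.** Let $x'$ be the last candidate accepted before stage $j$, or $x_0$ if there is none. Put $R=\|q_{j-1}-m_{x'}\|$, so $\mathbb E_PR\le16\Lambda$ by (7).

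The proposal $q_{j,x}$ has $c\le4u$ and $|\phi|\le\min\{c,W_x+W_{x'}+R\}$. Using $\min\{c,w\}^2\le c^{2-p}w^p$ and $\sigma^p=\eta u^p$,
$$
\mathbb E_P\phi^2\le3\big(2c^{2-p}\sigma^p+c\,\mathbb E_PR\big)\le24\eta u^2+192u\Lambda .
$$
Since $\eta u\le\Lambda/18$, we get $\eta\mathbb E_P\phi^2\le11\Lambda^2$. Then (4) gives $\tau\le22\Lambda$. By (5) and (7), $F(q_J)\le F(x)+60\Lambda$, as claimed. ∎

### 4.4 A guarantee for convex objectives

Let $\mathcal X$ be a closed convex subset of a Euclidean space. Suppose $F$ is convex with a minimizer $x_\star$, and put $D_\star=\|x_\star-x_0\|_2$. Let $g(x;s)$ be a stochastic gradient with $\mathbb E_Pg(x;s)\in\partial F(x)$. Let $L_p>0$ satisfy, for all $x$,
$$
(\mathbb E_P\|g(x;s)\|_2^p)^{1/p}\le L_p,\qquad\sigma_p(x)\le L_p\|x-x_0\|_2 .
$$
Under the second-moment-Lipschitz assumption of [8], their constant $L_\star$ is a valid $L_2$. Our method is given neither $p$ nor $L_p$.

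We generate candidates by AdaGrad with the top-$k$ filter of van Erven et al. [19].

**Filtered AdaGrad at radius $r$ and level $\kappa$.** Keep $\lceil6\kappa\rceil$ registers, initially zero, and start at $w_1=x_0$. For $t=1,\dots,N$:

1. Compute $g_t=g(w_t;s_t)$.
2. If $\|g_t\|_2$ exceeds twice the smallest register, overwrite that register with $\|g_t\|_2$ and set $\hat g_t=0$. Otherwise set $\hat g_t=g_t$.
3. Let $w_{t+1}$ be the projection of $w_t-r\hat g_t/(\sum_{i\le t}\|\hat g_i\|_2^2)^{1/2}$ onto $\{x\in\mathcal X:\|x-x_0\|_2\le r\}$, with $0/0=0$.

Return the average $\bar w$ of $w_1,\dots,w_N$.

**Lemma 2** (proved in Appendix B.1). If $r\ge D_\star$ and $\kappa\ge\epsilon N$, then $F(\bar w)-F(x_\star)\le83L_pr\eta^{1-1/p}$ with probability at least $1-2e^{-\kappa}$.

Let $J=\lfloor\log_2N\rfloor$ and $\kappa_j=2^j$. A *schedule* is a sequence $0<r_0\le\dots\le r_J<r_{J+1}=\infty$ such that
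$$
\sum_{i=1}^j\ln\big(2+\log_2(r_i/r_{i-1})\big)\le2^j\quad\text{for all }j\le J.\tag{8}
$$
Let $\mathcal G_j$ consist of the outputs of filtered AdaGrad at level $2^j$, for those radii among $r_j,r_j/2,r_j/4,\dots$ that are at least $r_{j-1}$. All runs share the same $N$ training samples. Then run Algorithm 1 on fresh samples, and call its output $q$. The method uses $3N$ samples and $O(N\log(Nr_J/r_0))$ gradient and model evaluations.

**Theorem 1.** For every $1\le j\le J+1$ with $2^j\ge\epsilon N$ and $r_j\ge D_\star$, with probability at least $1-8e^{-2^j}$,
$$
\operatorname{gap}(q)\le O\!\left(\frac{L_p}{p-1}\max\{D_\star,r_{j-1}\}\,(2^j/N)^{1-1/p}\right).
$$
For $j=J+1$ the bound holds surely.

*Proof.* Condition (8) implies (3). For $j\le J$, let $r$ be the smallest radius at stage $j$ that is at least $D_\star$. Then $r\le2\max\{D_\star,r_{j-1}\}$. Apply Lemma 2 to that run. Then condition on the training samples and apply Proposition 1 to its output, with $\sigma=L_pr$.

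For $j=J+1$, Lemma 1 with $b=0$ gives $F(q)\le30L_pr_J/(p-1)$. Also $-F(x_\star)\le L_pD_\star$ and $2^{J+1}>N$. ∎

**Corollary 1.** Suitable schedules give the following guarantees.

(a) Given only a bound $R\ge D_\star$, the method uses $O(N\log N)$ evaluations. For all $\delta$, $\epsilon$ and $p$, with probability at least $1-\delta$,
$$\operatorname{gap}(q)\le O\Big(\frac{L_pR}{p-1}\Big(\epsilon+\frac{\ln(1/\delta)}N\Big)^{1-1/p}\Big).$$

(b) Given only $0<\underline\rho\le D_\star\le\overline\rho$, on clean data,
$$\mathbb E\operatorname{gap}(q)\le O\Big(L_2D_\star\sqrt{\ln(eD_\star/\underline\rho)/N}\Big).$$

(c) Given these bounds and $\delta$, on clean data, with probability at least $1-\delta$,
$$\operatorname{gap}(q)\le O\Big(L_2D_\star\sqrt{\ln\big(\ln(e\overline\rho/\underline\rho)/\delta\big)/N}\Big).$$

*Proof.* (a) Take $r_0=\dots=r_J=R$. Use the least $j\le J$ with $2^j\ge\max\{\epsilon N,\ln(8/\delta)\}$, or $j=J+1$ if there is none.

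(b) Take $r_0=\underline\rho$ and $r_j=\min\{\overline\rho,2^{2^j}\underline\rho\}$. The first term of (8) is at most $2$ and the $i$-th is at most $2^{i-1}$ for $i\ge2$, so (8) holds. Let $j_0\ge1$ be the least index with $r_{j_0}\ge D_\star$. Then $r_{j_0-1}\le D_\star$ and $2^{j_0}=O(\ln(eD_\star/\underline\rho))$. Writing $\Gamma_j$ for the bound of Theorem 1,
$$
\mathbb E\operatorname{gap}(q)\le\Gamma_{j_0}+\sum_{j=j_0+1}^{J+1}8e^{-2^{j-1}}\Gamma_j\le\Gamma_{j_0}+O\Big(\frac{L_2\underline\rho}{\sqrt N}\Big)\sum_{j\ge1}(2/e)^{2^{j-1}}2^{j/2},
$$
and the series converges.

(c) Let $j_0$ be the least index with $2^{j_0}\ge\max\{\ln(8/\delta),\,2\ln(2+\log_2(\overline\rho/\underline\rho))\}$. Take $r_j=\underline\rho$ for $j<j_0$ and $r_j=\overline\rho$ for $j_0\le j\le J$. Use $j=\min\{j_0,J+1\}$. ∎

The logarithm in (b) is necessary even for bounded gradients with a known bound [4, Theorem 1]. Part (c) recovers the heavy-tailed guarantee of [8, Corollary 1] without bounds on the Lipschitz constant.

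## 5 A tuning-free method with the tuned sample complexity

We now allow arbitrary model classes and adversarial contamination, and we place no limit on computation. For measurability, assume that $\mathcal X$ is a separable metric space and each $m(\cdot;s)$ is continuous. Let $\mathcal H=\{\ell_x:x\in\mathcal X\}\cup\{W_x:x\in\mathcal X\}$, and define
$$
\sigma_p=\sup_x\sigma_p(x),\qquad\mathfrak R_N=\mathbb E\sup_{\varphi\in\mathcal H}\Big|\frac1N\sum_{t=1}^N\xi_t\varphi(s'_t)\Big|,
$$
where the $s'_t$ are i.i.d. from $P$ and the $\xi_t$ are independent random signs. For scalar models, (F3) bounds $\mathfrak R_N$ by four times the Rademacher complexity of $\{m_x-m_{x_0}\}$.

Holdout validation is no longer justified, since the adversary can make the training data depend on the validation data. A uniform bound over cascades would pay $\mathfrak R_N$ at every stage. We therefore use a cascade whose changes in risk can be read from the truncated losses of single models.

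**The predictor.** A list $(x^1,c^1),\dots,(x^r,c^r)$ with $c^1>\dots>c^r>0$ defines a predictor as follows. On a sample $s$, find the first $l<r$ with $W_{x^l}(s)>c^{l+1}$, and take $l=r$ if there is none. Output
$$
\mathrm{Clip}_{c^l}\big(m_{x^l}(s);m_{x_0}(s)\big).
$$
The empty list outputs $m_{x_0}(s)$. The *incumbent* $\bar x$ is the last weight in the list, or $x_0$ if the list is empty.

**The clipping levels.** Given the observed samples $s_1,\dots,s_N$ and $c>0$, define
$$
\Psi(c)=\max\left\{\mathbb E_\xi\sup_{\varphi\in\mathcal H}\Big|\sum_t\xi_t\frac{\mathsf T_c(\varphi(s_t))}c\Big|,\ \ \sup_{\varphi\in\mathcal H}\sum_t\frac{\mathsf T_c(\varphi(s_t))^2}{c^2}\right\}.
$$
The first term is an empirical Rademacher penalty in the sense of [1]. Also put
$$
\widehat F_c(x)=\frac1N\sum_t\mathsf T_c(\ell_x(s_t)),\qquad\overline F_c(x)=\mathbb E_P\mathsf T_c(\ell_x).
$$

**Algorithm 2.** Fix a model budget $1\le M\le\log_2N-1$. Let $\beta=N^{1/(M+1)}\ge2$ and $\kappa_j=\beta^j$. Start with the empty list. For $j=1,\dots,M$:

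1. Set $c_j=\inf\{c\in2^{\mathbb Z}:\Psi(c)\le16\kappa_j\}$. Skip the stage if $c_j\in\{0,\infty\}$.
2. Choose $x_j$ with $\widehat F_{c_j}(x_j)\le\inf_x\widehat F_{c_j}(x)+\eta_jc_j$.
3. If $\widehat F_{c_j}(x_j)<\widehat F_{c_j}(\bar x)-500\eta_jc_j$, append $(x_j,c_j)$ to the list.

Return the predictor $q$ of the final list.

**Theorem 2.** Algorithm 2 returns an $M$-model predictor. For every $P$, $\epsilon$, $\delta$, $p$ and every adversary, with probability at least $1-\delta$,
$$
\operatorname{gap}(q)\le O\!\left(\mathfrak R_N+\frac{\sigma_p}{p-1}\left[N^{\frac1{M+1}}\Big(\epsilon+\frac{\ln(1/\delta)}N\Big)\right]^{1-1/p}\right).
$$
In particular, $M=\lfloor\log_2N\rfloor-1$ gives $N^{1/(M+1)}\le4$, and the resulting learner satisfies (1) with no tuning parameters.

For example, take linear models on the unit ball of a Euclidean space, with features whose second-moment matrix is $\Sigma$. The bound is then
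$$
O\Big(\sqrt{\operatorname{tr}\Sigma/N}+\sqrt{\|\Sigma\|_{\rm op}\,(\epsilon+\ln(1/\delta)/N)}\Big).
$$

We may assume $0<\sigma_p<\infty$ and $\mathfrak R_N<\infty$, since otherwise the claim is trivial. The next lemma contains the probabilistic part of the proof.

**Lemma 3** (proved in Appendix B.2). Fix $j\le M$ with $\kappa_j\ge\epsilon N$. With probability at least $1-5e^{-\kappa_j}$,
$$
\eta_jc_j\le2\big(\mathfrak R_N+\sigma_p\eta_j^{1-1/p}\big),\tag{9}
$$
and for all $i\ge j$ and all $x\in\mathcal X$,
$$
P(W_x>c_i)\le36\eta_i,\qquad|\widehat F_{c_i}(x)-\overline F_{c_i}(x)|\le120\eta_ic_i.\tag{10}
$$

*Proof of Theorem 2.* Add a skipped stage with $\kappa_{M+1}=N$ and $c_{M+1}=0$. For this stage, (9) and (10) hold surely. Let $j\in\{1,\dots,M+1\}$ be the least index with
$$\kappa_j\ge\min\{N,\max\{\epsilon N,\ln(5/\delta)\}\}.$$
Then $\eta_j=O(\beta(\epsilon+\ln(1/\delta)/N))$, and (9) and (10) hold with probability at least $1-\delta$. Fix such data, and let $q_i$ be the predictor after stage $i$.

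The $c_i$ are nonincreasing. If $c_i$ equals the last clipping level in the list, the incumbent already minimizes $\widehat F_{c_i}$ up to $\eta_ic_i$, so nothing is appended. Thus the clipping levels in the list are distinct powers of two.

Put $G(v)=\min\{36\eta_j,(\sigma_p/v)^p\}$ and $I=\int_0^\infty G$. By (10), $P(W_x>v)\le G(v)$ for all $x$ and all $v\ge c_j$. Since $G$ is nonincreasing,
$$
cG(c)\le I\quad(c\ge0),\qquad\sum_{c\in2^{\mathbb Z}}cG(c)\le2I.\tag{11}
$$

**The predictor is good after stage $j$.** Let $(x^l,c^l)_{l\le r}$ be the list at that point, with incumbent $\bar x$. Set
$$
c^{r+1}=c_j,\qquad B_l=\{W_{x^l}>c^{l+1}\},\qquad B=\bigcup_{l\le r}B_l .
$$
By (11), $\sum_{l\le r}c^{l+1}P(B_l)\le3I$.

Outside $B$, we have $q_j=m_{\bar x}$ and $|\ell_{\bar x}|\le c_j$. On $B$, we have $|\ell_{q_j}|\le\sum_l\min\{W_{x^l},c^l\}\mathbf 1_{B_l}$. Hence
$$
F(q_j)\le\overline F_{c_j}(\bar x)+c_jP(B)+\sum_{l\le r}\Big(c^{l+1}P(B_l)+\int_{c^{l+1}}^{c^l}G\Big)\le\overline F_{c_j}(\bar x)+7I .
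$$
Whether or not stage $j$ appended an entry, $\widehat F_{c_j}(\bar x)\le\inf_x\widehat F_{c_j}(x)+501\eta_jc_j$. This is trivial if $c_j=0$. Also, for every $x$,
$$\overline F_{c_j}(x)\le F(x)+\mathbb E_P(W_x-c_j)_+\le F(x)+I.$$
Combining these bounds with (10) gives
$$
\operatorname{gap}(q_j)\le8I+741\eta_jc_j.\tag{12}
$$

**Later stages do little harm.** Put $\pi=\sum_{l<r}P(B_l)$, so that $c_j\pi\le2I$ by (11). Suppose stage $i>j$ appends an entry. Define $B'$ in the same way as $B$, using the list just before stage $i$ and the final threshold $c_i$. Let $\bar x$ now denote that list's incumbent.

The sets forming $B'$ are $B_1,\dots,B_{r-1}$, together with sets whose thresholds $c_{i'}$ come from distinct stages $i'\in(j,i]$. By (10) and $\beta\ge2$,
$$
P(B')\le\pi+36\sum_{i'\le i}\eta_{i'}\le\pi+72\eta_i .
$$
Appending leaves the predictor unchanged on $B'$. Outside $B'$, it replaces $m_{\bar x}$ by $\mathrm{Clip}_{c_i}(m_{x_i};m_{x_0})$, and there $W_{\bar x}\le c_i$. So the functions
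$$\ell_{q_i}-\ell_{q_{i-1}}\qquad\text{and}\qquad\mathsf T_{c_i}(\ell_{x_i})-\mathsf T_{c_i}(\ell_{\bar x})$$
agree outside $B'\cup\{W_{x_i}>c_i\}$, and differ by at most $2c_i$ everywhere. The acceptance rule and (10) give
$$
F(q_i)-F(q_{i-1})\le(-500+240)\eta_ic_i+2c_i(\pi+108\eta_i)\le2c_i\pi .
$$
The appended $c_i$ are distinct powers of two, each at most $c_j$. The total increase is therefore at most $4c_j\pi\le8I$.

With (12), this gives $\operatorname{gap}(q)\le16I+741\eta_jc_j$. The theorem follows from (2) and (9). ∎

## 6 Lower bounds for the model–loss setup

### 6.1 Logarithmically many models are necessary

We compare learners with the tuned rate
$$
\Phi(P,\epsilon,\delta)=\mathfrak R_N+\sigma_2\sqrt{\epsilon+\ln(1/\delta)/N}.
$$
The *price of adaptivity* of a learner is the smallest $\Gamma$ such that $\operatorname{gap}\le\Gamma\Phi$ with probability at least $1-\delta$, for all $P$, $\epsilon$, $\delta$ and every oblivious contamination.

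We use linear regression with the absolute loss. The set $\mathcal X$ is the unit ball of $\mathbb R^d$, with $x_0=0$, $s=(a,b)$, $m(x;s)=\langle x,a\rangle$ and $h(y;s)=|y-b|$.

**Theorem 3.** Let $M<d\le2M$ and $\theta=1-M/d$, and suppose $\alpha=(N/d)^{1/d}\ge2$. For every possibly randomized learner that maps $N$ samples to an $M$-model predictor $q$, there is a distribution $P$ with both of the following properties.

(a) For $\delta=\theta/4$, some $\epsilon$ and some oblivious contamination, with probability greater than $\delta$,
$$\operatorname{gap}(q)\ge\Omega\big(\sqrt{\theta\alpha}\big)\,\Phi(P,\epsilon,\delta).$$

(b) On clean data, for some $\delta$, with probability greater than $\delta$,
$$\operatorname{gap}(q)\ge\Omega\big(\theta\sqrt{\alpha/\ln(\alpha/\theta)}\big)\,\Phi(P,0,\delta).$$

Take $d=M+1$ and combine (a) with Theorem 2. For $N\ge(M+1)2^{M+1}$, the optimal price with $M$ models, in the worst case over model classes and losses, lies between
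$$
\Omega\big(N^{1/(2M+2)}/\sqrt M\big)\qquad\text{and}\qquad O\big(N^{1/(2M+2)}\big).
$$
The case $M=1$ covers all proper learners and the clipped predictors of [8]. Taking $d=2M$ in (b) shows that a bounded price requires $M=\Omega(\log N)$, even on clean data.

In our construction one can take $L_2=\sqrt d\,\sigma_2$. So the polynomial lower bounds also apply to the rate in Corollary 1(a).

*Proof.* **Construction.** Put $K=16/\theta$ and $\lambda=2K^2\alpha$. For $l=1,\dots,d$, let $A_l=(K\alpha)^l$, and let $\mu_l$ be the law of $(A_lg,A_lg_l)$ with $g\sim\mathcal N(0,I_d)$. Let $w_l\propto\alpha^{-l}$ be probability weights. Then $w_1\ge1/2$ and $w_l\ge\alpha d/(2N)$. Define
$$
Q=\sum_lw_l\mu_l,\qquad P_i=\frac1{Z_i}\sum_lv_l\mu_l,\qquad v_l=w_l\lambda^{-(l-i)_+},
$$
where the normalizer $Z_i$ lies in $[1/2,1]$.

Set $\epsilon_i=2w_i/\alpha\ge d/N$. Comparing mixture weights gives
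$$
\mathrm{TV}(P_i,Q)\le\sum_{l>i}w_l\le\epsilon_i,\qquad
\mathrm{KL}(Q\|P_i)\le\sum_{l>i}w_l(l-i)\ln\lambda\le2\epsilon_i\ln\lambda .
$$
The definitions also give
$$
v_lA_l\le K^{-|l-i|}w_iA_i,\qquad v_lA_l^2\le2^{-|l-i|}w_iA_i^2 .
$$
Under $P_i$ we therefore have $\sigma_2^2\le6w_iA_i^2$. By (F3), $\mathfrak R_N\le4\sigma_2\sqrt{d/N}\le4\sigma_2\sqrt{\epsilon_i}$. Thus
$$
\mathfrak R_N+\sigma_2\sqrt{\epsilon_i}=O(w_iA_i/\sqrt\alpha).\tag{13}
$$

**Some direction is missed.** Let $V$ be the span of the $M$ returned weights. Let $\gamma_i\in[0,1]$ be the distance from the basis vector $e_i$ to $V$. Then $\sum_i\gamma_i^2\ge d-M=\theta d$.

Run the learner on samples from $Q$. Some fixed $i$ has $\mathbb E\gamma_i^2\ge\theta$, so the event $E=\{\gamma_i^2\ge\theta/2\}$ has probability at least $\theta/2$. Take $P=P_i$.

Under $\mu_i$, the prediction depends only on the projection of $g$ onto $V$. Given this projection, $b$ is Gaussian with standard deviation $A_i\gamma_i$. So on $E$, the expected loss of $q$ under $\mu_i$ is at least $A_i\sqrt{\theta/\pi}$.

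The weight $e_i$ has zero loss under $\mu_i$, and expected loss $2A_l/\sqrt\pi$ under $\mu_l$ for $l\ne i$. Moreover, $\sum_{l\ne i}v_lA_l\le4w_iA_i/K=\theta w_iA_i/4$. Since the loss is nonnegative, on $E$ we have
$$
\operatorname{gap}(q)\ge\frac{w_iA_i}{\sqrt\pi}\Big(\sqrt\theta-\frac\theta2\Big)\ge\frac{\sqrt\theta}4\,w_iA_i.\tag{14}
$$

**Part (a).** Use the contamination $Q$, with $\epsilon=\epsilon_i$. Since $\theta\ge1/d$, we have $\ln(1/\delta)\le\ln(4d)\le2N\epsilon_i$. Compare (14) with (13).

**Part (b).** Let $2\delta$ be the probability of $E$ when the samples come from $P_i$. By (F6),
$$
\ln\frac1{2\delta}\le\frac2\theta\big(2N\epsilon_i\ln\lambda+\ln2\big).
$$
Since $N\epsilon_i\ge1$, it follows that $\ln(1/\delta)/N=O(\epsilon_i\ln(\alpha/\theta)/\theta)$. Compare (14) with (13) again. ∎

### 6.2 The distance and the confidence level cannot both be free

Theorem 1 involves $\max\{D_\star,r_{j-1}\}$ rather than $D_\star$. The coin-testing construction of [4, Theorem 1] shows that a term of this kind is needed, however many models are used.

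**Proposition 2.** Let $m(x;s)=x\in\mathbb R$, $x_0=0$ and $h(y;s)=|y-s|$. Fix $D>0$, $1\le\kappa\le N/4$, and a learner using $N$ clean samples. Its gap is at least $\frac D2\sqrt{\kappa/N}$ either with probability at least $1/2$ on an instance with $D_\star=D$, or with probability at least $e^{-8\kappa}/4$ on an instance with $D_\star=0$.

*Proof.* Every predictor is a constant $y$. Let $\gamma=\sqrt{\kappa/N}$, and let $P_\pm$ put mass $(1\pm\gamma)/2$ on $D$ and the rest on $0$. The gap is at least $\gamma D/2$ under $P_+$ if $y\le D/2$, and under $P_-$ if $y>D/2$.

We have $\mathrm{KL}(P_+\|P_-)\le4\gamma^2$. If $y>D/2$ has probability at least $1/2$ under $P_+$, then by (F6) it has probability at least $e^{-8\kappa}/4$ under $P_-$. ∎

## Appendix A: Well-known results

Facts (F1)–(F5) can be found in [2].

**(F1) Bernstein.** Let $X_1,\dots,X_N$ be i.i.d., with variance at most $v$ and $|X_1-\mathbb EX_1|\le b$. With probability at least $1-2e^{-t}$, their average is within $\sqrt{2vt/N}+bt/(3N)$ of $\mathbb EX_1$.

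**(F2) Chernoff.** Let $Y_t\in[0,1]$ be adapted, with conditional means summing to at most $\mu$. Then $\Pr(\sum_tY_t\ge a)\le e^{(e-1)\mu-a}$. A binomial variable with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

**(F3) Symmetrization and contraction.** For i.i.d. samples,
$$\mathbb E\sup_\varphi\sum_t(\varphi(s_t)-\mathbb E\varphi)\le2\,\mathbb E\sup_\varphi\sum_t\xi_t\varphi(s_t),$$
and likewise with absolute values. Composing the summands with $L$-Lipschitz maps that vanish at zero multiplies a Rademacher average by at most $L$, or by at most $2L$ if it has absolute values.

**(F4) Self-bounding functions** [2, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables, and let $Z_t$ not depend on the $t$-th. Suppose $0\le Z-Z_t\le1$ and $\sum_t(Z-Z_t)\le Z$. Then $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)$ for all real $\lambda$. Taking $\lambda=\pm1$, each of the events $Z\ge2\mathbb EZ+\kappa$ and $Z\le\mathbb EZ/2-\kappa$ has probability at most $e^{-\kappa}$.

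**(F5) Bousquet** [3]. Let $Z=\sup_f|\sum_{t\le N}f(s_t)|$, for i.i.d. samples and a separable class of centered functions with $|f|\le b$ and $\mathbb Ef^2\le v$. With probability at least $1-e^{-\kappa}$,
$$Z\le\mathbb EZ+\sqrt{2\kappa(Nv+2b\,\mathbb EZ)}+b\kappa/3.$$

**(F6) Change of measure.** For any event $E$, data processing gives $\mathrm{KL}(\mu\|\nu)\ge\mu(E)\ln(1/\nu(E))-\ln2$.

**(F7) AdaGrad** [16]. For any vectors $\hat g_t$, the update in Section 4.4 satisfies
$$\sum_t\langle\hat g_t,w_t-x\rangle\le3r\Big(\sum_t\|\hat g_t\|_2^2\Big)^{1/2}$$
for every $x\in\mathcal X$ with $\|x-x_0\|_2\le r$.

## Appendix B: Proofs of lemmas

### B.1 Proof of Lemma 2

Let $\mathbb E_t$ denote expectation given the samples before time $t$. Put
$$
u=L_p\eta^{-1/p},\qquad\tilde g_t=g_t\mathbf 1\{\|g_t\|_2\le u\},\qquad Y_t=\min\{1,\|g_t\|_2^2/u^2\}.
$$
Then $\mathbb E_tY_t\le(L_p/u)^p+\epsilon\le2\eta$. By (F2), $\sum_tY_t<6\kappa$ except with probability $e^{-\kappa}$.

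On this event, fewer than $k=\lceil6\kappa\rceil\le7\kappa$ gradients have norm above $u$. So the smallest register never exceeds $u$, and every $\|\hat g_t\|_2\le2u$. Hence $\sum_t\|\hat g_t\|_2^2\le4u^2\sum_tY_t\le24\kappa u^2$.

The vectors $\hat g_t$ and $\tilde g_t$ differ in two cases.

- The gradient is retained and has norm in $(u,2u]$. Such gradients have total norm at most $2ku$.
- The gradient is discarded and has norm at most $u$. Each overwrite more than doubles its register, so such gradients have total norm at most $2u$ per register.

Thus $\sum_t\|\hat g_t-\tilde g_t\|_2\le28\kappa u$. With (F7),
$$
\sum_t\langle\tilde g_t,w_t-x_\star\rangle\le3ru\sqrt{24\kappa}+56r\kappa u\le71r\kappa u .
$$

Let $X_t=\langle\tilde g_t,w_t-x_\star\rangle/(2ru)$. Then $|X_t|\le1$ and $\mathbb E_tX_t^2\le2\eta$. Since $e^{-y}\le1-y+y^2$ on $[-1,1]$, we have $\mathbb E_te^{\mathbb E_tX_t-X_t}\le e^{2\eta}$. So $\sum_t(\mathbb E_tX_t-X_t)\le3\kappa$ except with probability $e^{-\kappa}$.

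Finally,
$$\|\mathbb E_t\tilde g_t-\mathbb E_Pg(w_t;s)\|_2\le L_p^pu^{1-p}+2\epsilon u\le3\eta u.$$
Convexity now gives $N(F(\bar w)-F(x_\star))\le(71+6+6)r\kappa u$. ∎

### B.2 Proof of Lemma 3

Let $\Psi'$ be the statistic $\Psi$ computed on the clean samples $s'_1,\dots,s'_N$.

**Monotonicity.** For $c\ge c^\circ>0$,
$$
|\mathsf T_c(y)-\mathsf T_{c^\circ}(y)|\le(c-c^\circ)\mathbf 1\{|y|>c^\circ\}.\tag{15}
$$
For each $\varphi$, the number of samples with $|\varphi|>c^\circ$ is at most $\Psi(c^\circ)$. So the first term of $\Psi(c)$ is at most $\frac{c^\circ}c\Psi(c^\circ)+(1-\frac{c^\circ}c)\Psi(c^\circ)$. The second term is nonincreasing in $c$. Hence $\Psi$ and $\Psi'$ are nonincreasing.

**Self-bounding.** Deleting a sample decreases each term of $\Psi(c)$ by an amount in $[0,1]$. For the first term, nonnegativity follows from Jensen's inequality. Evaluating the reduced sums at near-maximizers of the full sum shows that the $N$ decreases add up to at most the term itself.

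Both properties pass to the maximum of the two terms, so (F4) applies to $\Psi'(c)$. Deleting the replaced samples also shows that $|\Psi(c)-\Psi'(c)|\le\epsilon N$.

**Proof of (9).** Let $u=\mathfrak R_N/\eta_j+\sigma_p\eta_j^{-1/p}$. By (F3), the first term of $\Psi'(u)$ has mean at most $2N\mathfrak R_N/u\le2\kappa_j$.

The map $y\mapsto\mathsf T_u(y)^2/u^2$ is $(2/u)$-Lipschitz and bounded by $|y/u|^p$. So the second term has mean at most $N(\sigma_p/u)^p+4N\mathfrak R_N/u\le5\kappa_j$.

Thus $\mathbb E\Psi'(u)\le7\kappa_j$. By (F4), except with probability $e^{-\kappa_j}$, we have $\Psi(u)\le15\kappa_j+\epsilon N\le16\kappa_j$. This implies $c_j\le2u$, which is (9).

**Proof of (10).** Fix $i\ge j$, write $\kappa=\kappa_i$, and define the deterministic, upward-closed set
$$
\mathcal C=\{c\in2^{\mathbb Z}:\mathbb E\Psi'(c)\le36\kappa\}.
$$
It contains all powers of two above $u$. Every $c\in\mathcal C$ satisfies $P(|\varphi|>c)\le36\eta_i$ for all $\varphi\in\mathcal H$.

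If $\mathcal C\ne2^{\mathbb Z}$, apply (F4) at the largest power of two outside $\mathcal C$. Except with probability $e^{-\kappa}$, at that value $\Psi'>17\kappa$, and hence $\Psi>16\kappa$. By monotonicity, every power of two with $\Psi(c)\le16\kappa$ then belongs to $\mathcal C$. This proves the first part of (10), taking a limit if $c_i=0$.

Now fix $c^\circ\in\mathcal C$, and let
$$
Z=\frac1{c^\circ}\sup_{\varphi\in\mathcal H}\Big|\sum_t\big(\mathsf T_{c^\circ}(\varphi(s'_t))-\mathbb E_P\mathsf T_{c^\circ}(\varphi)\big)\Big| .
$$
By (F3), $\mathbb EZ\le72\kappa$. Apply (F5) with $b=2$ and $Nv=36\kappa$, and apply (F4). Except with probability $2e^{-\kappa}$, we have $Z\le99\kappa$ and $\Psi'(c^\circ)\le73\kappa$. By (15), for all $c\ge c^\circ$ and all $\varphi\in\mathcal H$,
$$
\Big|\sum_t\big(\mathsf T_c(\varphi(s'_t))-\mathbb E_P\mathsf T_c(\varphi)\big)\Big|\le99\kappa c^\circ+(73+36)\kappa(c-c^\circ)\le109\kappa c .
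$$
The events that the bound $109\kappa c$ holds for all $c\ge c^\circ$ are nested in $c^\circ$. So, with the same probability, this bound holds on all of $\mathcal C$. Corruption changes each sum by at most $2\kappa c$. This proves the second part of (10), which is trivial if $c_i=0$.

Since $\kappa_{i+1}\ge2\kappa_i\ge4$, the total failure probability is at most $e^{-\kappa_j}+3\sum_{i\ge j}e^{-\kappa_i}\le5e^{-\kappa_j}$. ∎
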